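# Exact convergence criteria and last-iterate rates for the unified derivative-free projection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Xu showed that their derivative-free projection model drives the residual to zero along a subsequence if the mapping is continuous and has a Minty point, and the directions are bounded and give sufficient descent. For runs with bounded trial points, we replace both conditions on the directions by the divergence of one series. In dimension at least three, this criterion is exact for every modulus of continuity. For locally Lipschitz mappings and sufficient descent directions it reads $\sum c_k^4=\infty$, where $c_k$ is the cosine between the direction and the negative residual. For each nontrivial solvable monotone, locally Lipschitz problem in dimension at least three, the exact exponent is either 2 or 4, and we determine which.

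We also prove dimension-free last-iterate rates without an error bound, for monotone Lipschitz mappings, the usual conditions on the directions, and line search weights bounded away from zero. After $N$ steps the rate is a negative power of $N$ without constraints and a negative power of $\log N$ with constraints. A linear example shows that in general only the exponent of $\log N$ can be improved.

## 1. Introduction

This paper concerns the constrained equation
$$F(x)=0,\qquad x\in X,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $X$ is nonempty, closed and convex. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, and $F_k=F(x_k)$.

Derivative-free projection methods for (1) descend from the work of Solodov and Svaiter [19]. They search along a direction $d_k$ for a separating hyperplane, project onto that hyperplane, and then project onto $X$. Ou and Xu [16] collected these methods in one model. Their main theorem [16, Theorem 3.3] assumes a *Minty point*, that is, a point $x^*\in X^*$ with
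$$F(x)^T(x-x^*)\ge0\qquad\forall x\in\mathbb R^n.\tag{2}$$
It also assumes the sufficient descent condition
$$F_k^Td_k\le-\underline b\,\|F_k\|^2,\qquad \underline b>0,\tag{3}$$
and that $\{d_k\}$ is bounded whenever $\inf_k\|F_k\|>0$. (This is the form in which their Assumption A2 is used.) The first conclusion is $\liminf\|F_k\|=0$. The second is convergence of the whole sequence, which Example 3.1 below shows to be false under these hypotheses. The rates in [16] further require Lipschitz continuity, the bound
$$\|d_k\|\le\bar d\,\|F_k\|,\tag{4}$$
and either an error bound or strong monotonicity.

Other frameworks add approximate projections [7], inertia [10] or Anderson acceleration [11], and [9] treats a spectral conjugate gradient method without Lipschitz continuity. The analyses known to us obtain directions of uniformly good quality, at least along a subsequence as in [22]. Under the Minty condition one can also change the algorithm, for example by keeping all cuts [20] or by using ellipsoids [2]. These results do not determine which directions the model itself tolerates. In smooth minimization, Zoutendijk's condition $\sum c_k^2=\infty$ [23] serves that purpose. We know of no exact counterpart for (1).

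There is a similar gap for rates. Without an error bound, the classical estimates for hybrid proximal methods concern the best iterate or an average [14]. Last-iterate estimates are known for the extragradient method [6, 8]. They rely on a nonincreasing residual, which general directions do not provide.

We address both questions without changing the iteration. We measure a direction by
$$b_k=\frac{-F_k^Td_k}{\|F_k\|^2},\qquad c_k=\frac{-F_k^Td_k}{\|F_k\|\,\|d_k\|}.\tag{5}$$
For locally Lipschitz $F$, put $q_k=\min\{b_k,c_k^2\}$. The results are as follows.

* Under (2), and with bounded trial points, $\sum q_k^2=\infty$ implies $\liminf\|F_k\|=0$. Theorem 3.3 gives the version for every continuous $F$, and contains the first conclusion of [16, Theorem 3.3]. For $n\ge3$, no weaker lower bounds on $b_k$ and $c_k$ suffice (Theorem 3.4).
* For each monotone, locally Lipschitz problem with $n\ge3$ and $\emptyset\ne X^*\ne X$, the exact criterion is either $\sum q_k=\infty$ or $\sum q_k^2=\infty$. The projected flow of $-F$ decides which (Theorem 3.6).
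* For solvable monotone Lipschitz problems, under (3), (4) and line search weights bounded away from zero, $\|F_N\|=O((\log N)^{-\beta})$ for some $\beta>0$, uniformly in $n$. If $X=\mathbb R^n$, then $\|F_N\|=O(N^{-\beta})$ (Theorem 4.3). For suitable fixed constants, the constrained worst case is at least of order $(\log N)^{-8}$ (Theorem 4.4).

The two series have an analogue in the stepsize conditions of Brézis and Lions [5] for the proximal point method; see also [17]. Our passage to a flow is the usual interpolation argument, as in [4]. The last-iterate proof adapts the two-index comparison of semigroup theory [12], and its use of tail sums is related to [18].

Section 2 states the model. Section 3 treats global convergence and Section 4 treats rates. Section 5 gives two applications, and Section 6 concludes.

## 2. Description of method model

Let $P_X$ be the Euclidean projection onto $X$, which is nonexpansive. Fix continuous *weights* $\gamma_k:[0,\infty)\to[0,\infty)$ with
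$$\tfrac12\min\{1,r\}\le\gamma_k(r)\le\max\{1,r\}.\tag{6}$$

**Algorithm Model (AM)**

**Step 0.** Choose $x_0\in X$, $\sigma>0$, $\tau>0$ and $\rho\in(0,1)$. Put $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** Choose any $d_k$ with $F_k^Td_k<0$.

**Step 3.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\tau\rho^i:i=0,1,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\gamma_k(\|F(x_k+\alpha d_k)\|)\,\|d_k\|^2.$$

**Step 4.** Put $g_k=F(z_k)$. If $g_k=0$, stop. Otherwise put
$$x_{k+1}=P_X[x_k-\xi_kg_k],\qquad \xi_k=g_k^T(x_k-z_k)/\|g_k\|^2.$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.1.** This is the model of [16] with (3) removed. Condition (6) covers the four line searches considered there. Their weights are $1$, $r$, $r/(1+r)$ (from [1], in the form used in the proofs of [16]), and $\lambda_k+(1-\lambda_k)r$ with $0<\lambda_{\min}\le\lambda_k\le1$ (from [15]). We call the weights *firm* if $\gamma_k(r)\ge\underline\gamma>0$ for all $k$ and $r$. The first and last choices are firm.

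A *run* is an execution of AM that does not stop. We use the notation
$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\|x_k-z_k\|,\qquad s_k=\xi_k\|g_k\|,\qquad \theta_k=\sum_{l<k}\xi_l .$$
Note that $t_kc_k=\alpha_kb_k\|F_k\|$. A trial point $z=x_k+tu_k$ passes Step 3 exactly when
$$-F(z)^Tu_k\ge\sigma\gamma_k(\|F(z)\|)\,t.\tag{7}$$

**Lemma 2.1.** *Step 3 terminates. In every completed iteration, $\|x_{k+1}-x_k\|\le s_k$ and*
$$t_k\ge s_k\ge\frac{\sigma\gamma_k(\|g_k\|)t_k^2}{\|g_k\|}\ge\frac{\sigma t_k^2}{2\max\{1,\|g_k\|\}}.\tag{8}$$
*Moreover, for every $y\in X$,*
$$\begin{aligned}\|x_{k+1}-y\|^2&\le\|x_k-y\|^2-2\xi_kg_k^T(x_k-y)+s_k^2\\&=\|x_k-y\|^2-2\xi_kg_k^T(z_k-y)-s_k^2.\end{aligned}\tag{9}$$

*Proof.* As $t\downarrow0$, the left side of (7) tends to $c_k\|F_k\|>0$ and the right side tends to zero. Since $s_k=-t_kg_k^Tu_k/\|g_k\|$, (8) follows from (6) and (7). The other claims follow from nonexpansiveness and the identity $\xi_kg_k^T(x_k-z_k)=s_k^2$. ∎

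## 3. Global convergence analysis

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We write $\phi=\omega^{-1}$. The mapping $F$ *has modulus* $\omega$ if on each bounded set $\|F(x)-F(y)\|\le L\omega(\|x-y\|)$ for some $L$. Every continuous $F$ has a modulus: add the function $t$ to a uniformly convergent positive combination of bounded concave moduli of continuity on the balls of integer radius. For $\kappa>0$, put
$$q_k(\kappa)=\min\{b_k,\ \phi(\kappa c_k)^2\}.$$

A *trajectory* is a Lipschitz curve $y:[0,\infty)\to X$ such that, at almost every time,
$$(\dot y+F(y))^T(x-y)\ge0\qquad\forall x\in X.\tag{10}$$
For $X=\mathbb R^n$ this says $\dot y=-F(y)$. A trajectory is *trapped* if it is bounded and $\inf_\theta\|F(y(\theta))\|>0$.

We use the following assumptions.

**H1.** Some $x^*\in X^*$ satisfies (2). We fix $R\ge\|x_0-x^*\|$.

**H2.** The sequence $\{z_k\}$ is bounded.

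**H3.** There is no trapped trajectory.

**Remark 3.1.** H3 holds if $F(x)^T(x-x^*)>0$ on $X\setminus X^*$. Indeed, along a trapped trajectory, (10) and compactness would bound the derivative of $\|y-x^*\|^2$ above by a negative constant. This covers solvable problems in which $F$ is strictly monotone or is the gradient of a convex function.

**Lemma 3.1.** *Under H1, $\|x_k-x^*\|$ is nonincreasing and $\sum s_k^2\le R^2$. Furthermore, H2 holds in each of the following cases:*

* *$\{d_k\}$ is bounded;*
* *$\gamma_k(r)=r$;*
* *$\|F(x)\|=o(\|x\|^2)$ as $\|x\|\to\infty$;*
* *$F$ is monotone.*

*Proof.* The first claim is (9) with $y=x^*$. It also settles the case of bounded directions. The next two cases follow from (8) and $s_k\le R$.

Let $F$ be monotone. If $\|g_k\|\le1$, then (8) bounds $t_k$. Otherwise (7) gives $\sigma t_k/2\le-g_k^Tu_k\le-F_k^Tu_k\le\|F_k\|$, and $\{F_k\}$ is bounded. ∎

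**Lemma 3.2.** *Let $F$ have modulus $\omega$, and assume H1 and H2. For every $\varepsilon>0$ there are $a,\kappa>0$ such that $s_k\ge a\,q_k(\kappa)$ whenever $\|F_k\|\ge\varepsilon$. Also, $t_k\to0$ and $g_k-F_k\to0$.*

*Proof.* Let $B$ be the closed ball of radius $R+1$ about $x^*$, and let $L$ be a constant for $\omega$ on $B$. Let $G\ge1$ bound $\|F\|$ on $B\cup\{z_k\}$. Choose $0<\kappa\le\omega(1)$ with
$$\kappa\max\{L,\sigma G/\omega(1)\}\le\varepsilon/2.$$
Suppose that $\|F_k\|\ge\varepsilon$ and $t\le\phi(\kappa c_k)$. Then $t\le1$, so $t\le\omega(t)/\omega(1)$ by concavity. Hence
$$-F(x_k+tu_k)^Tu_k\ge c_k\|F_k\|-L\omega(t)\ge\tfrac12c_k\|F_k\|\ge\sigma Gt,$$
and $t$ passes (7).

If $t_k<\rho\phi(\kappa c_k)$, then no backtracking can have occurred. Thus $\alpha_k=\tau$ and
$$s_k\ge\frac{t_kc_k\|F_k\|}{2G}\ge\frac{\tau\varepsilon^2}{2G}\,b_k.$$
Otherwise (8) gives $s_k\ge\sigma\rho^2\phi(\kappa c_k)^2/(2G)$.

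Finally, $s_k\to0$ and (8) give $t_k\to0$. Uniform continuity on bounded sets then gives $g_k-F_k\to0$. ∎

We can now prove the main convergence theorem.

**Theorem 3.3.** *Let $F$ have modulus $\omega$, and let a run satisfy H1 and H2. Suppose that either*

*(i) $\sum_kq_k(\kappa)^2=\infty$ for every $\kappa>0$, or*

*(ii) H3 holds and $\sum_kq_k(\kappa)=\infty$ for every $\kappa>0$.*

*Then $\liminf\|F_k\|=0$. If every point of $X^*$ satisfies (2), as it does for monotone or pseudomonotone $F$, then $\{x_k\}$ converges to a solution of (1).*

*Proof.* Suppose that $\|F_k\|\ge\varepsilon>0$ for all $k$. In case (i), Lemma 3.2 contradicts $\sum s_k^2\le R^2$.

In case (ii), Lemma 3.2 gives $\sum s_k=\infty$. It also shows that $\|g_k\|$ eventually lies in an interval $[\varepsilon/2,G]$. Hence $\xi_k\to0$ and $\theta_k\to\infty$. Let $Y$ be the piecewise linear curve with $Y(\theta_k)=x_k$. It is bounded, Lipschitz, and takes values in $X$.

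By the Arzelà–Ascoli theorem, a subsequence of the curves $Y(\theta_k+\cdot)$ converges locally uniformly to a bounded Lipschitz curve $y$. Each value of $y$ is a limit of iterates, so $\|F(y)\|\ge\varepsilon$.

Fix $x\in X$. Sum the first line of (9), with comparison point $x$, over a bounded time interval of the shifted curve. Since $g_k-F_k\to0$, $\xi_k\to0$ and $\sum s_k^2<\infty$, the limit is
$$\|y(\theta')-x\|^2-\|y(\theta)-x\|^2\le-2\int_\theta^{\theta'}F(y)^T(y-x),\qquad 0\le\theta<\theta'.$$
This gives (10) wherever $y$ is differentiable. Thus $y$ is trapped, contrary to H3.

Since $F_k\neq0$ for all $k$, we conclude that $\liminf\|F_k\|=0$. Some cluster point $\bar x$ therefore lies in $X^*$. If $\bar x$ satisfies (2), then $\|x_k-\bar x\|$ is nonincreasing, and so it tends to zero. ∎

**Remark 3.2.** Suppose that (3) holds and $\|F_k\|\ge\varepsilon$ for all $k$. Then $b_k\ge\underline b$ and $c_k\ge\underline b\varepsilon/\|d_k\|$. Bounded directions would give both H2 and (i), so the first conclusion of [16, Theorem 3.3] follows.

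If $F$ is locally Hölder continuous with exponent $\nu$, then under (3) the two series conditions become
$$\sum c_k^{4/\nu}=\infty\qquad\text{and}\qquad\sum c_k^{2/\nu}=\infty.$$
Under H1 and H2, the directions may therefore grow like $k^{\nu/4}$. If H3 also holds, they may grow like $k^{\nu/2}$.

The extra hypothesis in the last sentence of Theorem 3.3 cannot simply be dropped, even in the setting of [16].

**Example 3.1.** Let $X=\mathbb R^2$, let $Q$ be the rotation by $\pi/2$, and put $F(x)=(\|x\|-1)_+Qx/\|x\|$, with $F(0)=0$. This mapping is Lipschitz and satisfies (2) with $x^*=0$. Take $d_k=-F_k$, $\tau=1$, $\sigma<1$, $\gamma_k(r)=r/(1+r)$ and $\|x_0\|=2$.

Suppose that $f_k=\|x_k\|-1\in(0,1]$. The angle $\vartheta_k$ between $x_k$ and $z=x_k+d_k$ satisfies $\tan\vartheta_k=f_k/(1+f_k)$. The first trial point is accepted, because
$$-F(z)^Td_k=f_k(1+f_k-\cos\vartheta_k)\ge f_k^2.$$
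Step 4 projects $x_k$ onto the line through $0$ and $z$. Thus $\|x_{k+1}\|=\|x_k\|\cos\vartheta_k$, and $f_k\ge f_{k+1}\ge f_k-f_k^2/2$.

By induction $f_k\ge1/(k+1)$, so $\sum\vartheta_k=\infty$. The iterates stay outside the unit disc and always turn the same way, by angles below $\pi/4$. They do not converge, although all hypotheses of [16, Theorem 3.3] hold.

We turn to necessity. Fix the parameters and weights of AM, and fix arbitrary sequences $\hat b_k,\hat c_k\in(0,1]$. Call a run *admissible* if, for some $\eta>0$,
$$b_k\ge\eta\hat b_k,\qquad c_k\ge\eta\hat c_k\qquad\forall k.$$
The choice $\hat b_k\equiv1$ imposes (3). Put $\hat q_k(\kappa)=\min\{\hat b_k,\phi(\kappa\hat c_k)^2\}$.

**Theorem 3.4.** *Let $n\ge3$ and let $\omega$ be a modulus. The following statements are equivalent.*

*(a) For every problem with modulus $\omega$ satisfying H1, every admissible run satisfying H2 has $\liminf\|F_k\|=0$.*

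*(b) $\sum\hat q_k(\kappa)^2=\infty$ for every $\kappa>0$.*

*If (a) is restricted to problems satisfying H3, or even to strongly monotone problems, then it is equivalent to $\sum\hat q_k(\kappa)=\infty$ for every $\kappa>0$.*

*Proof.* An admissible run has $q_k(\kappa)\ge\min\{1,\eta\}\hat q_k(\eta\kappa)$. Theorem 3.3 and Remark 3.1 therefore give sufficiency.

For necessity, suppose that the relevant series converges for some $\kappa$. We may take $\kappa\le1$. Write $z^{(i)}$ for the coordinates of $z$, and put
$$X=\{z:z^{(3)}\ge0\},\qquad h(z)=\omega(\max\{z^{(3)},0\}),\qquad Qz=(-z^{(2)},z^{(1)},0,\dots,0).$$
For the first and second assertions, respectively, take
$$F^{\rm I}(z)=Qz+h(z)\big(\|z\|^2e_3-z^{(3)}z\big),\qquad F^{\rm II}(z)=z+h(z)e_3 .$$
Both have modulus $\omega$ and satisfy H1 with $x^*=0$. Indeed, $F^{\rm I}(z)^Tz=0$, and $F^{\rm II}$ is strongly monotone.

Start at $x_0=e_1$ and let $\eta\in(0,1]$ be small. Suppose inductively that $x_k\in\operatorname{span}\{e_1,e_2\}$ and $r=\|x_k\|\in[\frac12,1]$. Then $\|F_k\|=r$. Choose
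$$c=\eta\kappa\hat c_k/8,\qquad c'=\sqrt{1-c^2},\qquad u_k=-cF_k/r+c'e_3 .$$
At $z=x_k+tu_k$, direct calculation gives
$$-F^{\rm I}(z)^Tu_k=cr-c'r^2\omega(c't),\qquad -F^{\rm II}(z)^Tu_k=cr-t-c'\omega(c't).$$
In both cases, every $t$ that passes (7) satisfies $t\le2\phi(8c)$. It also gives $\|F(z)\|\ge\frac14$. For $F^{\rm I}$ this follows from $\|F^{\rm I}(z)\|\ge\|Qz\|\ge r$. For $F^{\rm II}$ it follows from $t\le cr$ and $\|F^{\rm II}(z)\|\ge r-tc$.

It remains to choose the length of $d_k$. If $\hat b_k\le\phi(\kappa\hat c_k)^2$, choose it so that $b_k=\eta\hat b_k$. Then $s_k\le4t_kcr\le4\tau\eta\hat b_k$.

Otherwise, let $t^*$ be the largest $t$ that passes (7). By continuity, (7) is an equality at $t^*$. Take $\|d_k\|=t^*/(\tau\rho^i)$, with $i$ so large that $b_k\ge1$. Backtracking then returns $t_k=t^*$, and convexity of $\phi$ gives
$$s_k=\frac{\sigma\gamma_k(\|g_k\|)t_k^2}{\|g_k\|}\le16\sigma\phi(8c)^2\le16\sigma\eta\,\phi(\kappa\hat c_k)^2.$$

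In either case $s_k\le\max\{4\tau,16\sigma\}\,\eta\,\hat q_k(\kappa)$. The vector $g_k$ lies in $\operatorname{span}\{e_1,e_2,e_3\}$ and has a nonnegative third coordinate, so $x_{k+1}\in\operatorname{span}\{e_1,e_2\}$.

For $F^{\rm I}$ we have $\|x_k-\xi_kg_k\|^2=r^2-s_k^2$, and hence $\|x_{k+1}\|^2\ge r^2-2s_k^2$. For $F^{\rm II}$ we have $\|x_{k+1}\|\ge r-s_k$. Since the relevant series converges, a small $\eta$ keeps every $\|x_k\|$ in $[\frac12,1]$. The resulting run is admissible, satisfies H2, and has $\|F_k\|\ge\frac12$. ∎

For monotone, locally Lipschitz mappings, the exact criterion can be found for each problem separately. The next lemma supplies slow steps for any such problem.

**Lemma 3.5.** *Let $n\ge3$, let $F$ be monotone, and let $C$ be a compact set containing no zero of $F$. There are $\eta_0\in(0,1)$ and $H>0$ with the following property. For every $x_k\in C\cap X$, $v\in\mathbb R^n$ and $b,c\in(0,\eta_0]$, some direction with $b_k=b$ and $c_k=c$ gives $g_k\ne0$ and*
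$$\max\{s_k,\xi_k\}\le H\min\{b,c^2\},\qquad |v^T(x_k-z_k)|\le H\|v\|\min\{b,c^2\}.$$

*Proof.* Let $0<\varepsilon\le\|F\|\le G$ on $C$. Choose $r>0$ such that $\|F(x')-F(x)\|\le\varepsilon/2$ whenever $x\in C$ and $\|x'-x\|\le r$. Put $f=F_k/\|F_k\|$ and $w=x_k-rf$. Then $F(w)^Tf\ge\varepsilon/2$.

Since $n\ge3$, there is a unit vector $e$ orthogonal to $f$ and $v$. Choose its sign so that $F(w)^Te\ge0$, and set
$$u_k=-cf+\sqrt{1-c^2}\,e,\qquad d_k=b\|F_k\|u_k/c.$$
For small $\eta_0$ we have $t_kc\le\tau bG\le r/2$. Monotonicity then gives
$$\|g_k\|(t_k+r)\ge g_k^T(z_k-w)\ge F(w)^T(z_k-w)\ge r\varepsilon/4.\tag{11}$$
By (7) and monotonicity,
$$\sigma\gamma_k(\|g_k\|)t_k\le-g_k^Tu_k\le cG.\tag{12}$$

If $t_k\ge r$, then (6) and (11) bound the left side of (12) below by $\frac\sigma2\min\{r,r\varepsilon/8\}$. This is impossible for small $\eta_0$. Hence $t_k<r$ and $\|g_k\|\ge\varepsilon/2$, and (12) gives $t_k=O(c)$.

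It follows that $t_kc=O(\min\{b,c^2\})$. The claims now follow from
$$s_k\le2Gt_kc/\varepsilon,\qquad \xi_k\le2s_k/\varepsilon,\qquad v^T(x_k-z_k)=t_kc\,v^Tf.\qquad∎$$

**Theorem 3.6.** *Fix a problem with $n\ge3$, $F$ monotone and locally Lipschitz, and $\emptyset\ne X^*\ne X$. Put $p=1$ if H3 holds and $p=2$ otherwise. Then every admissible run converges to a solution if and only if*
$$\sum_k\min\{\hat b_k,\hat c_k^2\}^p=\infty.$$

*Proof.* Sufficiency follows from Lemma 3.1 and Theorem 3.3 with $\omega(t)=t$.

For necessity, write $\hat q_k=\min\{\hat b_k,\hat c_k^2\}$ and suppose that $\sum\hat q_k^p<\infty$. We apply Lemma 3.5 with $b=\eta\hat b_k$ and $c=\eta\hat c_k$, where $\eta\le\eta_0$. Then $\min\{b,c^2\}\le\eta\hat q_k$.

If $p=1$, choose $x_0\in X\setminus X^*$ and a closed ball $C$ about $x_0$ that contains no zero of $F$. Take $v=0$. The total movement is at most $H\eta\sum\hat q_k$, so for small $\eta$ the run stays in $C$.

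If $p=2$, let $y$ be a trapped trajectory. Choose $\delta>0$ such that the closed $\delta$-neighbourhood $C$ of its range contains no zero of $F$. Put $x_0=y(0)$ and $y_k=y(\theta_k)$. As long as $\|x_k-y_k\|\le\delta$, use Lemma 3.5 with $v=F(y_k)$. By (9) and monotonicity,
$$\begin{aligned}\|x_{k+1}-y_k\|^2&\le\|x_k-y_k\|^2-2\xi_kv^T(z_k-y_k)\\&\le\|x_k-y_k\|^2-2\xi_kv^T(x_k-y_k)+O(\eta^2\hat q_k^2).\end{aligned}$$
Next use (10), the Lipschitz continuity of $y$, and that of $F$ on $C$:
$$\begin{aligned}\|x_{k+1}-y_{k+1}\|^2-\|x_{k+1}-y_k\|^2&\le2\int_{\theta_k}^{\theta_{k+1}}F(y)^T(x_{k+1}-y)\\&\le2\xi_kv^T(x_k-y_k)+O(\xi_k^2+\xi_ks_k).\end{aligned}$$
The implied constants do not depend on $k$ or $\eta$. Adding the two estimates gives
$$\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_k\|^2+O(\eta^2\hat q_k^2).$$
For small $\eta$, induction yields $\|x_k-y_k\|\le\delta$ for all $k$. The run therefore stays in $C$. ∎

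**Remark 3.3.** Under (3), the criterion is $\sum\hat c_k^2=\infty$ when $p=1$ and $\sum\hat c_k^4=\infty$ when $p=2$. Thus Zoutendijk's condition is valid for such a problem exactly when H3 holds. For monotone $F(x)=A(x-x^*)$ on $X=\mathbb R^n$, H3 fails exactly when $A$ has a nonzero purely imaginary eigenvalue.

## 4. Analysis of convergence rate

In this section $q_k=\min\{b_k,c_k^2\}$, and we use one more assumption.

**H4.** $F$ is $L$-Lipschitz on $\mathbb R^n$.

We impose H4 on the whole space because trial points may leave $X$. Put $\ell=1$ for firm weights and $\ell=2$ otherwise. Constants may depend on $L,R,\sigma,\rho,\tau$ and, where they occur, on $\underline\gamma,\underline b,\bar d,\mu$. They depend on nothing else, and in particular not on $n$.

**Lemma 4.1.** *Under H1 and H4, there are constants $G\geq1$ and $a>0$ such that $\|g_k\|\le G$ and $s_k\ge a\,q_k\|F_k\|^\ell$.*

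*Proof.* By (8), $\sigma t_k^2\le2R\max\{1,L(R+t_k)\}$. Hence $t_k$ is bounded by a constant, and $\|g_k\|\le G$ for a constant $G\ge\max\{1,2LR\}$.

Put $\bar t_k=c_k\|F_k\|/(2L+2\sigma G)$. For $t\le\bar t_k$ and $z=x_k+tu_k$,
$$\|F(z)\|\le2\|F_k\|\le G,\qquad -F(z)^Tu_k\ge\tfrac12c_k\|F_k\|\ge\sigma Gt,$$
so $t$ passes (7). If $t_k<\rho\bar t_k$, it follows that $\alpha_k=\tau$ and $s_k\ge t_kc_k/4=\tau b_k\|F_k\|/4$.

If $t_k\ge\rho\bar t_k$, then (8) gives $s_k\ge\sigma\rho^2\bar t_k^2/(2G)$. For firm weights it also gives
$$s_k\ge\frac{\sigma\underline\gamma t_k^2}{\|F_k\|+Lt_k}\ge\frac{\sigma\underline\gamma\rho^2\bar t_k^2}{2\|F_k\|},$$
because the middle expression increases with $t_k$. Together with $\|F_k\|\le G$, these estimates prove the claim. ∎

The two series of Section 3 therefore also control the speed, without (3) or (4).

**Theorem 4.2.** *Under H1 and H4,*
$$\min_{k<N}\|F_k\|\le C\Big(\sum_{k<N}q_k^2\Big)^{-1/(2\ell)}.$$
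*Suppose in addition that $F(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ on $\mathbb R^n$, with $\mu>0$. Then $\|x_N-x^*\|\le C(\sum_{k<N}q_k)^{-1/2}$. For firm weights, $\|x_N-x^*\|\le R\exp(-\sum_{k<N}q_k/C)$.*

*Proof.* The first claim follows from Lemmas 3.1 and 4.1.

Put $r_k=\|x_k-x^*\|$. Then $\|F_k\|\ge\mu r_k$, and (9) gives
$$r_k^2-r_{k+1}^2\ge s_k^2+2(\mu/L)s_k\|z_k-x^*\|.$$
If $t_k\le r_k/2$, Lemma 4.1 bounds the last term below by a constant times $q_kr_k^{\ell+1}$. If $t_k>r_k/2$, then $\|g_k\|\le\min\{G,3Lt_k\}$, and (8) bounds $s_k$ below by a constant times $r_k^\ell$.

Since $q_k\le1$ and $r_k\le R$, in both cases $r_{k+1}^2\le r_k^2-a'q_kr_k^{2\ell}$ for a constant $a'>0$. For $\ell=1$ this gives the exponential bound, which implies the other one. For $\ell=2$ it gives $r_{k+1}^{-2}\ge r_k^{-2}+a'q_k$. ∎

The next theorem bounds the residual of the current iterate. It needs neither an error bound nor strong monotonicity.

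**Theorem 4.3.** *Let $F$ be monotone. Assume H1, H4, (3), (4) and firm weights. There are constants $C,\beta>0$ such that, whenever iterations $0,\dots,N$ are completed,*
$$\|F_N\|\le C\,(\ln(N+2))^{-\beta}.$$
*If $X=\mathbb R^n$, then $\|F_N\|\le C(N+1)^{-\beta}$.*

*Proof.* Conditions (3) and (4) bound $q_k$ below, so Lemma 4.1 gives $\|F_k\|=O(s_k)$. We also have
$$t_k\le\tau\bar d\|F_k\|,\qquad \sigma\underline\gamma s_k\le\sigma\underline\gamma t_k\le\|g_k\|\le\|F_k\|+Lt_k.$$
Hence there is a constant $K\ge1$ with
$$\|F_k\|\le Ks_k,\qquad t_k\le Ks_k,\qquad K^{-1}\le\xi_k\le K.\tag{13}$$
Put $T_m=\sum_{l=N-m+1}^Ns_l^2$. Then $\|F_N\|^2\le K^2T_1$ and $T_{N+1}\le R^2$. We show that $T_m$ must grow with $m$.

*The case $X=\mathbb R^n$.* Let $1\le m\le N$ and $i=N-m$. For continuous monotone $F$ and $\xi>0$, the mapping $I+\xi F$ is bijective [13]. We can therefore define $y_i=x_i$ and
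$$y_{l+1}=y_l-\xi_lh_l,\qquad h_l=F(y_{l+1}),\qquad i\le l\le N.$$
Monotonicity gives $(F(y_l)-h_l)^Th_l\ge0$. By induction, $\|h_l\|\le\|F_i\|\le Ks_i$.

Apply (9) with $y=y_{l+1}$, and use monotonicity to replace $g_l$ by $h_l$. Since
$$\|x_l-y_{l+1}\|^2\le\|x_l-y_l\|^2+2\xi_lh_l^T(x_l-y_{l+1}),$$
we obtain
$$\|x_{l+1}-y_{l+1}\|^2-\|x_l-y_l\|^2\le-s_l^2+2\xi_lh_l^T(x_l-z_l)\le-\tfrac12s_l^2+2K^6s_i^2 .$$
Summing over $i\le l\le N$ gives $T_{m+1}\le4K^6(m+1)(T_{m+1}-T_m)$. Therefore
$$T_1\le R^2\prod_{m=2}^{N+1}\Big(1-\frac1{4K^6m}\Big)=O\big((N+1)^{-1/(4K^6)}\big).$$

*General $X$.* We compare the sequence with a shifted copy of itself. For $i,j\le N$ put
$$\Phi(i,j)=\|x_i-x_j\|^2,\qquad \pi=\frac{\xi_j}{\xi_i+\xi_j},\qquad \pi'=1-\pi,$$
and use the same definition of $\Phi$ at the index $N+1$. Then $\pi\xi_i=\pi'\xi_j$ and $\pi,\pi'\ge1/(2K^2)$. Monotonicity at $z_i$ and $z_j$ gives
$$g_i^T(z_i-x_j)+g_j^T(z_j-x_i)\ge-\|g_i\|t_j-\|g_j\|t_i .$$
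Apply (9) at step $i$ with $y=x_j$, and at step $j$ with $y=x_i$. Adding with weights $\pi,\pi'$ and using (13), we get
$$\begin{aligned}\pi\Phi(i+1,j)+\pi'\Phi(i,j+1)&\le\Phi(i,j)-\pi's_j^2+2Ks_is_j\\&\le\Phi(i,j)-\tfrac12\pi's_j^2+8K^6\pi s_i^2 .\end{aligned}\tag{14}$$

Let $m\ge m_0=\lceil10K^2\rceil$ and $m^2\le N+1$. Put
$$W=\{N-m^2+1,\dots,N-m\},\qquad E=\sum_{l\in W}s_l^2=T_{m^2}-T_m .$$
Let $h=\lceil3K^2m\rceil\le4K^2m$. The set $W$ contains at least $m/(8K^2)$ disjoint blocks of $h$ consecutive indices. On one such block $\{i_0,\dots,j_0-1\}$, the sum of the $s_l^2$ is at most $8K^2E/m$. The Cauchy–Schwarz inequality gives $\Phi(i_0,j_0)\le32K^4E$.

Start a random walk at $(i_0,j_0)$. From $(i,j)$ it moves to $(i+1,j)$ with probability $\pi$, and to $(i,j+1)$ with probability $\pi'$. Stop when $i=N-m+1$ or $j=N+1$. This takes at most $2m^2$ moves.

Because $\pi\xi_i=\pi'\xi_j$, the difference $\theta_j-\theta_i$ is a martingale. Its increments have size at most $K$, and it starts at a value of at least $3Km$. If the walk stops with $i=N-m+1$, its final value is at most $Km$. By Chebyshev's inequality, this has probability at most
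$$\frac{2m^2K^2}{(2Km)^2}=\frac12.$$

Thus, with probability at least $\frac12$, the index $j$ moves through all of $N-m+1,\dots,N$. The index $i$ moves only from elements of $W$. Summing (14) along the walk and taking expectations gives
$$0\le\Phi(i_0,j_0)-\tfrac14T_m+8K^6E.$$
Hence $T_{m^2}\ge\big(1+\frac1{160K^6}\big)T_m$.

If $N+1\ge m_0$, let $J$ be the largest integer with $m_0^{2^J}\le N+1$. Iterating the last inequality yields
$$T_1\le\Big(1+\frac1{160K^6}\Big)^{-J}R^2.$$
Since $2^{J+1}>\ln(N+1)/\ln m_0$, the claim follows. Smaller $N$ are covered by enlarging $C$. ∎

Under these hypotheses the best iterate has residual $O(N^{-1/2})$, by Theorem 4.2. For the last iterate, however, the logarithm cannot be avoided.

**Theorem 4.4.** *Fix $\sigma,\rho,\tau$ and weights satisfying (6). There are $L,\underline b,\bar d>0$, depending only on $\sigma$ and $\tau$, with the following property. For every $N>400$ there are a dimension $n$, a linear monotone $L$-Lipschitz mapping $F$, a subspace $X$, and an execution of iterations $0,\dots,N$ that satisfies (3), (4) and $\|x_0\|\le1$, such that*
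$$\|F_N\|\ge\frac1{2400\,(\ln N)^8}.$$

*Proof.* The iterates will consist of profiles that slide out of $X$. While one profile leaves, the choice of direction builds up a much narrower one, which later produces a larger residual.

*The mapping.* Put $w_j=\lceil N^{2^{-j}}\rceil$, and let $J$ be the first index with $w_J\le400^2$. Then $w_{j+1}=\lceil\sqrt{w_j}\rceil$, $w_J>400$ and $2^J\le\ln N$.

A *channel* is a copy of $\mathbb R^{\{-8N,\dots,8N\}}$. On a channel, let $(Av)(i)=v(i)-v(i+1)$, with cyclic indices. All vectors below vanish near the two ends. We have $\|A\|\le2$ and $v^TAv=\frac12\|Av\|^2$.

The space consists of channels $0,\dots,J$ and one extra coordinate. With $\Lambda=\max\{1,6432\sigma\}$, put
$$F=\Lambda\,(A\oplus\dots\oplus A\oplus1).$$
Let $X$ be the subspace on which the extra coordinate and all entries with $i<0$ vanish.

*The iterates.* Define
$$\chi(t)=(2-|t|)_+-(2-|t-4|)_+,\qquad \chi_j(i)=\frac{\chi(i/w_j)}{\sqrt{w_j}},\qquad \psi_j(i)=\sum_{i'\ge i}\chi_j(i').$$
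The entries of $\chi_j$ sum to zero. Hence $\chi_j$ and $\psi_j$ are supported in $(-2w_j,6w_j)$, and $A\psi_j=\chi_j$. Since $|\chi|\le2$, $\chi$ is 1-Lipschitz and $|\psi_j|\le4\sqrt{w_j}$,
$$\|\chi_j\|^2\le32,\qquad\|A\chi_j\|^2\le8/w_j^2,\qquad\|\psi_j\|^2\le128w_j^2.\tag{15}$$

Put $r_j=200^{-j}/(6\Lambda)$ and $a_{0,k}=r_0$. For $j\ge1$, let $a_{j,k}=0$ up to time $k=N-w_{j-1}$. Let it increase linearly to $r_j$ over the next $\lceil w_{j-1}/2\rceil$ steps, and stay constant afterwards.

Define $x_k\in X$ by giving channel $j$ the entries
$$a_{j,k}\,\chi_j(i+k-N),\qquad i\ge0 .$$
Only channel $0$ is nonzero at time $0$, so $\|x_0\|\le1/\Lambda$.

*The trial points.* Fix $0\le k\le N$, and put
$$\delta_j=a_{j,k+1}-a_{j,k},\qquad v_j=a_{j,k}\chi_j(k-N),\qquad S=\sum_jv_j^2.$$
If $\delta_j\ne0$, then $N-k-1\ge\lfloor w_{j-1}/2\rfloor\ge2w_j$. In that case the shifted profiles of channel $j$ lie entirely in $i>0$ at times $k$ and $k+1$.

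Define a vector $z$ with extra coordinate zero. In channel $j$, its entries are
$$z(i)=\begin{cases}a_{j,k}\chi_j(i+k-N)-\delta_j\psi_j(i+k+1-N),&i\ge0,\\ v_j\,(1+i/400)_+,&i<0.\end{cases}$$
Let $g=F(z)/\Lambda$. Since $A\psi_j=\chi_j$, we have $P_X[x_k-g]=x_{k+1}$. Put $\Delta=\|x_k\|^2-\|x_{k+1}\|^2$. By (15),
$$\begin{aligned}\|g\|^2&\le S/400+\sum_j\big(16a_{j,k}^2/w_j^2+64\delta_j^2\big),\\ \|z-x_k\|^2&\le400S+128\sum_j\delta_j^2w_j^2,\\ \Delta&=S-\sum_j(a_{j,k+1}^2-a_{j,k}^2)\|\chi_j\|^2 .\end{aligned}\tag{16}$$

Let $l\le J$ be the largest index with $N-k\le w_l$. For $j\le l$ we have $a_{j,k}=r_j$ and $\delta_j=0$. We also have $v_j^2\ge r_j^2/w_j$, because $\chi\ge1$ on $[-1,0]$. Thus $\sum_{j\le l}a_{j,k}^2/w_j^2\le S/400$.

Channels beyond $l+1$ vanish at times $k$ and $k+1$. If $l<J$, then for $j=l+1$ we use $\delta_j\le2r_j/w_l$, $w_l\le w_j^2\le4w_l$ and $r_l^2/w_l\le S$. These give
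$$\frac{a_{j,k}^2}{w_j^2}\le\frac S{200^2},\qquad \delta_j^2w_j^2\le\frac{16S}{200^2},\qquad 0\le a_{j,k+1}^2-a_{j,k}^2\le\frac{4S}{200^2}.$$
Substituting in (16), we obtain
$$\|g\|^2\le S/12,\qquad\|z-x_k\|^2\le401S,\qquad S/2\le\Delta\le S.\tag{17}$$

We now use the extra coordinate to make the stepsize in Step 4 exact. Since $g^Tz=\frac12\|g\|^2$ and $\Delta=2g^Tx_k-\|P_Xg\|^2$, (17) gives
$$g^T(x_k-z)-\|g\|^2=\tfrac12\big(\Delta+\|P_Xg\|^2-3\|g\|^2\big)\in[\Delta/4,\Delta/2].$$
Write this number as $2\zeta^2$. Let $z_k$ be $z$ with its extra coordinate set to $\zeta$, and put $\tilde g=F(z_k)/\Lambda$. Then
$$\tilde g^T(x_k-z_k)=\|\tilde g\|^2,\qquad S/16\le\|\tilde g\|^2\le\Delta,\qquad t_k^2\le402S.\tag{18}$$

*Verification.* Take $d_k=(z_k-x_k)/\tau$. By (17) the norms $\|x_k\|$ decrease, so $\Delta\le\Lambda^{-2}$. Hence $\|F(z_k)\|\le1$, and the weight at $z_k$ is at most one. By monotonicity and (18),
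$$-\tau F_k^Td_k\ge F(z_k)^T(x_k-z_k)\ge\Lambda S/16\ge\sigma t_k^2 .$$
Thus $d_k$ is allowed in Step 2, and Step 3 accepts $\alpha_k=\tau$. By (18), $\xi_k=1/\Lambda$, so Step 4 returns $x_{k+1}$.

The entry of $F_k$ at $i=-1$ in channel $j$ is $-\Lambda v_j$. Therefore
$$\Lambda\sqrt S\le\|F_k\|\le\Lambda(\|\tilde g\|+2t_k)\le42\Lambda\sqrt S.$$
It follows that (3) and (4) hold with $\underline b=(16\cdot42^2\tau\Lambda)^{-1}$ and $\bar d=21/(\tau\Lambda)$. We may take $L=2\Lambda$. At $k=N$,
$$\|F_N\|\ge\frac{\Lambda r_J}{\sqrt{w_J}}\ge\frac{200^{-J}}{2400}\ge\frac1{2400(\ln N)^8}.\qquad∎$$

## 5. Practical algorithms

### 5.1. Algorithms

We give two matrix-free instances of AM. The first does not enforce boundedness of the directions, and the second does not enforce (3).

**Algorithm 5.1.** Use the modified Fletcher–Reeves direction of [21], with no restart or truncation. That is, $d_0=-F_0$ and
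$$d_k=-F_k+\frac{\|F_k\|^2}{\|F_{k-1}\|^2}\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big).$$

**Algorithm 5.2.** Use a spectral direction in the spirit of [3], with no lower safeguard. That is, $d_k=-b_kF_k$, where $b_0>0$ and
$$b_{k+1}=\min\{b_0,\ t_k/\|g_k-F_k\|\}.$$
The quotient is read as $+\infty$ if its denominator vanishes.

### 5.2. Convergence property

**Theorem 5.1.** *Assume H1. Then $\liminf\|F_k\|=0$ for*

*(i) every run of Algorithm 5.1 satisfying H2, if $F$ is locally Lipschitz and H3 holds;*

*(ii) every run of Algorithm 5.2, for any continuous $F$.*

*In either case, if $F$ is monotone, then H2 is automatic and $\{x_k\}$ converges to a solution.*

*Proof.* Suppose that $0<\varepsilon\le\|F_k\|\le G$ for all $k$.

In case (i), $b_k=1$. The two terms defining $d_k$ are orthogonal, so
$$\frac{\|d_k\|^2}{\|F_k\|^4}\le\frac1{\|F_k\|^2}+\frac{\|d_{k-1}\|^2}{\|F_{k-1}\|^4}\le\frac{k+1}{\varepsilon^2}.$$
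Hence $c_k^2\ge\varepsilon^2/(G^2(k+1))$, and Theorem 3.3(ii) gives a contradiction.

In case (ii), the directions are bounded and $c_k=1$. Lemma 3.2 and $s_k\to0$ force $b_k\to0$. Since $g_k-F_k\to0$, for all large $k$ we have
$$s_{k+1}\ge ab_{k+1}=\frac{at_k}{\|g_k-F_k\|}\ge2s_k>0.$$
This contradicts $s_k\to0$.

The last assertion follows from Lemma 3.1, as in the proof of Theorem 3.3. ∎

## 6. Concluding remarks

For runs with bounded trial points, the two conditions on the directions in the main theorem of [16] can be replaced by one series condition. For $n\ge3$ this condition is exact on each modulus class. For nontrivial solvable monotone, locally Lipschitz problems, the exact condition is determined problem by problem. Under the hypotheses of Theorem 4.3, a convex constraint can change the worst-case last-iterate rate from polynomial to logarithmic.

We have not determined the best exponents in Theorems 4.3 and 4.4. The lower bound uses a dimension that grows with $N$ and specially chosen directions, so particular direction rules may be faster. Our proof of Theorem 4.3 needs firm weights and does not cover $\gamma_k(r)=r$ or $r/(1+r)$. We make no claim about numerical performance.
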